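# Linear Predictive Information from Pairs of Separated Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

Scrambling a sequence makes it harder to predict with limited memory. Futrell and Hahn made this precise: if a stationary source has local statistical structure, then a random ordering of $L$ consecutive symbols has expected predictive information $\Theta(L)$. We give a short proof of this theorem under the same hypothesis. A telescoping sum bounds the predictive information of any ordering from below by a weighted sum of distances between pairs of symbols. The only fact then needed about random orderings is that two symbols lie at mean distance $(L+1)/3$. The resulting lower bound has an explicit constant, which is attained.

## Introduction

Picture a row of dominoes, each showing two random bits, with matching bits wherever two tiles touch. A reader who takes the tiles from left to right needs to remember only one bit, because only one bit is shared between the tiles already seen and those still to come. Now present the tiles in a scrambled order. The reader must hold each bit from the arrival of one tile until the arrival of its former neighbor. On average this wait lasts a third of the row, so the memory load grows in proportion to the number of tiles. Does the same happen for sources whose dependencies are less neatly arranged?

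Futrell and Hahn [1] showed that it does, as part of their argument that human language keeps predictive information low. Their random-permutation theorem [1, SI A.6] is the most demanding of their formal results, and we take it as their main theorem. Their proof, the only one we know, looks for symbols that a cut has separated from a whole window of predecessors. It must then estimate both the probability of this event and the information it contributes.

We show that counting pairs, as for the dominoes, is enough for every source covered by the theorem. The proof has three steps:

1. At some lag $k$, a symbol is informative about the symbol $k$ steps later, given everything that came before.
2. These amounts of information add up over all pairs that a cut separates.
3. The number of cuts separating a pair is the distance between its members.

## Results

### Predictive Information

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process over a finite alphabet, as in [1]. Other alphabets are treated in Methods. We assume no ergodicity, mixing, or Markov property. Write $X_A$ for the symbols indexed by a set $A$, and $X_{a\dots b}$ for the block $X_a,\dots,X_b$, which is empty when $b<a$.

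A permutation $\rho$ of $\{1,\dots,L\}$ presents the symbols in the order $X_{\rho(1)},\dots,X_{\rho(L)}$. Its **predictive information** is the average mutual information across a cut:
$$
E(\rho)=\frac1L\sum_{i=1}^{L}\mathrm I\big[X_{\rho(1\dots i)}:X_{\rho(i+1\dots L)}\big].
$$

For $k\ge1$, let
$$
T_k=\mathrm I[X_k:X_{\le0}]=\lim_{n\to\infty}\mathrm I[X_k:X_{-n\dots0}]
$$
be the information that the past carries about the symbol $k$ steps ahead. By stationarity, $T_k=\mathrm I[X_w:X_{\le w-k}]$ for every $w$. The hypothesis of [1] is therefore exactly
$$
\inf_{k\ge1}T_k<T_1. \tag{1}
$$

### Linear Growth under Random Permutation

**Theorem 1** (Futrell and Hahn, with an explicit constant). *Assume (1), and let $\rho$ be uniformly random. Then $\mathbb E_\rho[E(\rho)]=\Theta(L)$. More precisely, for every $k$ with $T_k>T_{k+1}$,*
$$
\liminf_{L\to\infty}\frac{\mathbb E_\rho[E(\rho)]}{L}\ \ge\ \frac{T_k-T_{k+1}}{3}. \tag{2}
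$$

*Proof.* The upper bound holds because no cut carries more than $\mathrm H[X_{1\dots L}]\le L\,\mathrm H[X_0]$.

*Choosing a lag.* By (1), some $k$ has $T_k>T_{k+1}$. Fix any such $k$ and put
$$
c_w=\mathrm I[X_w:X_{w+k}\mid X_{1\dots w-1}].
$$
By the chain rule and stationarity, as $w\to\infty$,
$$
c_w=\mathrm I[X_{w+k}:X_{1\dots w}]-\mathrm I[X_{w+k}:X_{1\dots w-1}]\ \longrightarrow\ T_k-T_{k+1}. \tag{3}
$$

*One cut.* Split $\{1,\dots,L\}$ into sets $A$ and $B$, and reveal the symbols in their original order. The information still shared across the split,
$$
J_w=\mathrm I[X_A:X_B\mid X_{1\dots w}],
$$
starts at $J_0=\mathrm I[X_A:X_B]$ and ends at $J_L=0$. If $w\in A$, then $X_w$ is part of $X_A$, so the chain rule gives
$$
J_{w-1}=\mathrm I[X_w:X_B\mid X_{1\dots w-1}]+J_w .
$$
The first term on the right is nonnegative, and it is at least $c_w$ when $w+k\in B$. The same holds with $A$ and $B$ exchanged. Summing over $w$,
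$$
\mathrm I[X_A:X_B]\ \ge\ \sum_{w=1}^{L-k}c_w\,\mathbf 1\{w\text{ and }w+k\text{ lie on opposite sides}\}. \tag{4}
$$

*All cuts.* Exactly $|\rho^{-1}(w)-\rho^{-1}(w+k)|$ cuts of $\rho$ separate $w$ from $w+k$. Averaging (4) over the cuts gives
$$
E(\rho)\ \ge\ \frac1L\sum_{w=1}^{L-k}c_w\,\big|\rho^{-1}(w)-\rho^{-1}(w+k)\big|. \tag{5}
$$
For uniform $\rho$, each distance has mean $\binom L2^{-1}\sum_{d=1}^{L-1}d(L-d)=(L+1)/3$. Hence
$$
\mathbb E_\rho[E(\rho)]\ \ge\ \frac13\sum_{w=1}^{L-k}c_w,
$$
and (2) follows from (3). ∎

**Remark.** The factor $1/3$ cannot be improved at any lag. Let $Z_t$ be independent fair bits and set $X_t=(Z_t,Z_{t+k})$, so that $k=1$ gives the dominoes. Then $T_k=1$ bit and $T_{k+1}=0$. The bit $Z_{w+k}$ occurs only in $X_w$ and $X_{w+k}$, so $\mathrm I[X_A:X_B]$ equals the number of separated pairs. For $L>k$ this gives $\mathbb E_\rho[E(\rho)]=(L+1)(L-k)/(3L)$, and (2) is an equality.

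**Remark.** The conditioning in $c_w$ prevents double counting. If all symbols are copies of one fair bit, then every pair shares a bit, yet a whole cut also carries only one bit. Here $c_1=1$ and $c_w=0$ for $w>1$, so (4) counts that bit at most once.

## Discussion

**The original proof.** The argument in [1] expands $\mathrm I[X_A:X_B]$ over the symbols of $A$, conditioning each term on the earlier symbols *of $A$*. Because that conditioning set is random, further work is needed. The argument fixes a window of $\Delta$ predecessors and bounds the information in the window uniformly over conditioning sets. It then restricts to balanced cuts and estimates the probability that the entire window falls in $B$.

We condition on the earlier symbols of *both* sides. The weights $c_w$ then do not depend on the cut, and none of those four steps is needed. The constant also improves. The estimates written in [1], which were not optimized, give a coefficient of $L$ no larger than $(T_1-T_{\Delta+1})/(10\cdot20^{\Delta})$. Taking the best $k\le\Delta$ in (2) gives at least $(T_1-T_{\Delta+1})/(3\Delta)$.

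**Information theory.** The individual ingredients are familiar. The telescoping sum is a form of the conservation law for directed information [2], with terms like those in Kim's expansion [3, Eq. 9]. The sequence $T_k$ has been studied as a forecastability profile by Catt [4] and as temporal information by Szpankowski and Vaccaro [5], who also express $T_k-T_{k+1}$ as a conditional mutual information. Our contribution is to reduce the theorem to the pairwise bounds (4) and (5).

**Neuroscience.** Up to normalization, $\mathbb E_\rho[E(\rho)]$ is the neural complexity of Tononi, Sporns, and Edelman [6]. Buzzi and Zambotti [7] developed its mathematical theory, and Petersen and Wilson [8] studied its rate per symbol in dynamical systems. Theorem 1 and its converse (SI A.1) show that this rate is positive exactly when (1) holds.

**Linguistics.** The sum in (5) is a weighted dependency length, with an arc from each $w$ to $w+k$. The mean arc length $(L+1)/3$ is the standard random baseline for that measure [9, 10]. Turning a sum over cuts into a distance is a device that Futrell and Hahn use for a different result, their coinformation formula [1, SI A.5]. That formula is exact, but it ranges over all subsets of positions and its terms can have either sign. Inequality (5) has fewer than $L$ terms, all nonnegative. Hahn, Degen, and Futrell [11] give another distance-weighted bound on memory. Their weights condition on the intervening symbols, and so change when the sequence is reordered.

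**Limitations.** Inequality (2) uses a single lag and need not give the exact growth rate of a particular source. We do not revisit the other formal results of [1] or its empirical findings.

## Methods

**Standard facts.** The proof of Theorem 1 uses only the following properties of information [12, 13]:

- Conditional mutual information is nonnegative and obeys the chain rule $\mathrm I[U,V:W\mid Y]=\mathrm I[U:W\mid Y]+\mathrm I[V:W\mid U,Y]$. In particular, discarding part of an argument cannot increase it.
- $\mathrm I[U:V_1,\dots,V_n]$ increases to $\mathrm I[U:V_1,V_2,\dots]$ as $n\to\infty$.
- For discrete variables, $\mathrm I[U:V]\le\mathrm H[U,V]\le\mathrm H[U]+\mathrm H[V]$.

**Other alphabets.** The proof is unchanged for a countable alphabet with $\mathrm H[X_0]<\infty$. The lower bound holds over any standard Borel alphabet, with infinite values allowed. The only subtraction of information terms is in (3), where the subtracted term is at most $T_{k+1}$, which is finite because $T_{k+1}<T_k$. The upper bound needs some finiteness assumption, here as in [1]: dominoes with $Z_t$ uniform on $[0,1]$ have $E(\rho)=\infty$ for all $L\ge2$.

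## Supplemental Information

### A. Further formal results

Neither result below is needed for Theorem 1. Both concern stationary processes over a finite alphabet.

#### A.1 Sources without local structure

When (1) fails, no choice of orderings gives linear growth. Let $h=\mathrm H[X_1\mid X_{\le0}]$ be the entropy rate.

**Theorem 2.** *If (1) fails, then every permutation satisfies $E(\rho)\le\mathrm H[X_{1\dots L}]-Lh=o(L)$.*

*Proof.* The sequence $T_k=\mathrm I[X_0:X_{\le-k}]$ is nonincreasing, so it must be constant. Writing $P=X_{\le0}$, we get $\mathrm H[X_w\mid P]=\mathrm H[X_0]-T_w=h$ for all $w\ge1$. The chain rule and stationarity give $\mathrm H[X_{1\dots L}\mid P]=Lh$. Thus $X_1,\dots,X_L$ are independent given $P$, and every split satisfies
$$
\mathrm I[X_A:X_B]\le\mathrm I[X_A:X_B,P]=\mathrm I[X_A:P]\le\mathrm I[X_{1\dots L}:P]=\mathrm H[X_{1\dots L}]-Lh .
$$
The right side is $o(L)$ because $\mathrm H[X_{1\dots L}]/L\to h$. ∎

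#### A.2 Typical permutations

Futrell and Hahn remark that linear growth also holds for most permutations. The next bound, with $t=\frac12\mathbb E_\rho[E(\rho)]$, shows that under (1) the exceptions are exponentially rare.

**Theorem 3.** *If $H=\mathrm H[X_0]>0$, then for all $t>0$,*
$$
\Pr\big(|E(\rho)-\mathbb E_\rho[E(\rho)]|\ge t\big)\le2\exp\!\left(-\frac{t^2}{2LH^2}\right).
$$

*Proof.* We use McDiarmid's inequality [14]: if $f$ is a function of $L$ independent variables, and changing any one variable changes $f$ by at most $b$, then $\Pr(|f-\mathbb Ef|\ge t)\le2\exp(-2t^2/(Lb^2))$.

Generate $\rho$ by sorting $L$ independent uniform keys. Changing one key alters each set $\rho(1\dots i)$ by at most one exchange, so at most two symbols cross each cut. Moving one symbol $X_v$ across a cut changes the mutual information by at most $H$, because both $\mathrm I[U,X_v:V]$ and $\mathrm I[U:X_v,V]$ lie between $\mathrm I[U:V]$ and $\mathrm I[U:V]+H$. The inequality therefore applies with $b=2H$. ∎

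## References

1. R. Futrell and M. Hahn. Linguistic structure from a bottleneck on sequential information processing. *Nature Human Behaviour* (2025), doi:10.1038/s41562-025-02336-w; arXiv:2405.12109.
2. J. L. Massey and P. C. Massey. Conservation of mutual and directed information. *Proc. IEEE International Symposium on Information Theory* (2005).
3. Y.-H. Kim. A coding theorem for a class of stationary channels with feedback. *IEEE Transactions on Information Theory* 54 (2008); arXiv:cs/0701041.
4. P. M. Catt. On the limits of prediction: forecastability profiles and information decay in time series. arXiv:2603.20546.
5. W. Szpankowski and U. Vaccaro. Temporal information. arXiv:2612.48381.
6. G. Tononi, O. Sporns, and G. M. Edelman. A measure for brain complexity: relating functional segregation and integration in the nervous system. *PNAS* 91 (1994).
7. J. Buzzi and L. Zambotti. A probabilistic study of neural complexity. arXiv:0908.1006.
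8. K. Petersen and B. Wilson. Dynamical intricacy and average sample complexity. arXiv:1512.01143.
9. P. Zörnig. The distribution of the distance between like elements in a sequence I. *Glottometrika* 6 (1984).
10. R. Ferrer-i-Cancho. Euclidean distance between syntactically linked words. *Physical Review E* 70, 056135 (2004).
11. M. Hahn, J. Degen, and R. Futrell. Modeling word and morpheme order in natural language as an efficient trade-off of memory and surprisal. *Psychological Review* 128 (2021).
12. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley (2006).
13. R. M. Gray. *Entropy and Information Theory*, 2nd ed. Springer (2011).
14. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press (1989).
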